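\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\def\RR{\mathbb R}\def\EE{\mathbb E}\def\PP{\mathbb P}
\def\bX{\bm X}\def\bY{\bm Y}\def\bZ{\bm Z}\def\bE{\bm E}
\def\bG{\bm G}\def\bQ{\bm Q}\def\bW{\bm W}\def\bF{\bm F}\def\bN{\bm N}
\def\cP{\mathcal P}\def\cU{\mathcal U}\def\cH{\mathcal H}\def\cL{\mathcal L}
\def\wh{\widehat}\def\wt{\widetilde}\def\CI{\mathrm{CI}}\def\Rem{\mathrm{Rem}}

\title{Polynomial-time Inference beyond Square-root Sparsity for Most Responses
in Multivariate Regression with Hidden Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

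\begin{document}
\maketitle

\begin{abstract}
We study confidence intervals for the effects of one feature on $m$ responses. The linear model has $n$ observations, $p\ge n$ features of which $s$ are active, and a fixed number of pervasive hidden variables. The target is the part of the effects orthogonal to the hidden loadings. When the design covariance is unknown and unstructured, existing methods stop at sparsity about $\sqrt n$. We show that this barrier moves if the intervals need only be valid for all but a vanishing fraction of the responses.

We assume Gaussian noise, a well-conditioned sub-Gaussian law of the features and hidden variables, bounded average response variance, $m\to\infty$, and $m\gg\sqrt n$ if hidden variables are present. The confounding need not be weak. If the noise coordinates are independent, or if $m\gtrsim n$, a polynomial-time procedure attains nominal coverage in this sense, with at most the oracle length, whenever $s\log p=o(\min\{\sqrt{nm},n\})$. For $m\lesssim n$ and $p\ge s^3$, no procedure attains root-$n$ length once $s\log p\gg\sqrt{nm}$. Correlated noise leaves this statistical threshold unchanged, but for $m\ll n$ our polynomial-time guarantees can stop earlier. A lower bound for low-degree polynomials, proved without hidden variables, matches them up to logarithms. The main tool is a new estimator of a row-sparse matrix with small error in operator norm.
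\end{abstract}

\section{Introduction}

Genetic association studies often regress many phenotypes on many more markers, while unrecorded variables such as batch or family affect both. A standard model for such data is
\begin{equation}\label{model}
Y=\Theta^TX+B^TZ+E .
\end{equation}
Here $Y\in\RR^m$ and $X\in\RR^p$ are observed, $Z\in\RR^K$ is hidden and may depend on $X$, and the noise $E$ is independent of $(X,Z)$. At most $s$ rows of $\Theta\in\RR^{p\times m}$ are nonzero. From $n$ independent observations, we want confidence intervals for the effects of one feature, say the first, on the $m$ responses.

\citet{BCFN} constructed such intervals for $p>n$. Their theory needs $s\log p=o(\sqrt n)$, a sparse column of the precision matrix of $X$, and a regression of $Z$ on $X$ whose coefficients tend to zero. The first condition is inherited from regression with one response. There, consistent estimation needs only $s\log p=o(n)$, but the shortest honest interval under an unknown design covariance has length of order $n^{-1/2}+s\log p/n$ \citep{CG}. The condition is restrictive. In the mouse data analysed by \citet{BCFN}, $n=810$ and $p=10{,}346$, so $\sqrt n/\log p$ is about $3$.

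A main message of \citet{BCFN} is that many responses make it possible to remove the bias caused by hidden variables. We ask whether they also remove the bias caused by active features that are too weak to be selected, which is the source of the $\sqrt n$ barrier. For one prespecified response this is impossible in the worst case, because the other responses may be pure noise. We therefore ask for intervals $\CI_1,\dots,\CI_m$ of length $O(n^{-1/2})$ for the targets $\theta_1,\dots,\theta_m$ such that
\begin{equation}\label{goal}
\frac1m\sum_{j=1}^m\bigl|\PP(\theta_j\in\CI_j)-(1-\alpha)\bigr|\longrightarrow0 .
\end{equation}
In words, all but $o(m)$ of the intervals have asymptotically exact coverage.

\subsection{Related literature}

For small $p$, model (\ref{model}) is the basis of surrogate variable analysis \citep{LS,WZHO,MN}. For large $p$, \citet{BNX} studied estimation and \citet{BCFN} inference. \citet{GCB} treated a single response under a factor model for $X$. \citet{DWR} and \citet{OCCTX} considered generalized linear models. The latter allow large $p$ and flexible dependence between $X$ and $Z$, and debias one response at a time.

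Without hidden variables, the debiased lasso is due to \citet{ZZ}, \citet{vdG} and \citet{JM14}. It can pass the $\sqrt n$ barrier when the design covariance is known or has a sufficiently sparse inverse \citep{JM18}. The closest multivariate result is by \citet{BR}. For an unknown covariance they need $sm=o(n)$ and
\[
\min(s,s_\Omega)\sqrt{(m+\log(p/s))\log p}=o(\sqrt n),
\]
where $s_\Omega$ is the sparsity of a column of the precision matrix. Their conclusions, for single entries and exact ellipsoids, are finer than (\ref{goal}), but their conditions tighten as $m$ grows, while ours relax. \citet{XH} study computational barriers for linear functionals with a single response.

\subsection{Main contributions}

Let $\rho$ bound the operator norm of the off-diagonal part of $\Sigma_E=\mathrm{Cov}(E)$. The results below hold under the assumptions of Section \ref{sec:ass}, which were summarized in the abstract. None of them needs weak confounding or a sparse precision matrix.

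First, we give a polynomial-time procedure that satisfies (\ref{goal}) when
\[
s\log p=o\bigl(\min\{\sqrt{nm},\,n,\,m/\rho\}\bigr).
\]
Its intervals are asymptotically no longer than those of least squares with $Z$ observed (Theorem \ref{thm:main}). The last term in the minimum can be dropped when the noise is independent or $m\gtrsim n$. In particular, for $m\gtrsim n$ inference is possible under the usual condition for estimation, $s\log p=o(n)$.

Second, we show that $\sqrt{nm}$ is the sharp statistical threshold for $m\lesssim n$ and $p\ge s^3$. An exhaustive search reaches it for every $\rho$. No method passes it, even when $\Sigma_E=I_m$ is known (Theorem \ref{thm:lower}).

Third, we describe the computational cost of correlated noise when $m\le n$. Together with a second, greedy estimator, our polynomial-time guarantees reach sparsity
\begin{equation}\label{comp}
\min\bigl\{\sqrt{nm},\ \max(m/\rho,\ \sqrt n\,m^{1/4})\bigr\}
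\end{equation}
up to logarithms. Theorem \ref{thm:lowdeg} gives a matching bound for low-degree polynomials when $K=0$ and $p\ge s^3$.

The mechanism is as follows. Debiasing an initial estimator $\wh\Theta$ leaves a bias $(\wh\Theta-\Theta)^Tw$, with the \emph{same} vector $w$ for all responses and $\|w\|_\infty\lesssim\sqrt{\log p/n}$. If $\wh\Theta$ has $O(s)$ nonzero rows, the total squared bias is at most of order
\[
\frac{s\log p}{n}\,\|\wh\Theta-\Theta\|_{\rm op}^2,
\]
while the total variance is of order $m/n$. Inserting the squared Frobenius rate $s(m+\log p)/n$ of the group lasso returns the $\sqrt n$ barrier. However, unselected features act as additional weak hidden variables, so they are visible in the spectrum of the residual covariance. We use this to reach squared operator norm error $s\log p/n+\sqrt{m/n}+m/n+\rho$ in polynomial time (Theorem \ref{thm:init}).

Section \ref{sec:id} defines the target, Section \ref{sec:method} describes the procedure, and Section \ref{sec:theory} states the results. Section \ref{sec:prac} discusses limitations. Proofs are in the appendix.

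\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. For a matrix $M$, $M_j$ is a column, $M_{i\cdot}$ is a row written as a column vector, and $\sigma_k(M)$ is the $k$th largest singular value. The submatrices with columns or rows in a set $T$ are $M_T$ and $M_{T\cdot}$. The projection onto the columns in $T$ of the design under discussion is $P_T$, and $P_T^\perp=I-P_T$. The letters $c,C$ and the symbols $\lesssim,\asymp$ involve constants depending only on $K$, the constant $\kappa$ of Section \ref{sec:ass} and the tuning constants. ``With high probability'' (w.h.p.) means with probability tending to one. Finally,
\[
\delta=s\log p/n,\qquad \bar s=s+K,\qquad \ell=\log(nm).
\]

\section{Identifiability of $\Theta$}\label{sec:id}

Replacing $Z$ by $Z+M^TX$ and $\Theta$ by $\Theta-MB$ leaves (\ref{model}) unchanged. Let $P_B$ be the projection onto the row space of $B$, with $P_B=0$ if $K=0$. Our target is the invariant part of the first row,
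\[
\theta=(I_m-P_B)\,\Theta_{1\cdot}\in\RR^m .
\]
This is also the estimand of the projection step of \citet{BCFN}. It equals $\Theta_{1\cdot}$ if $K=0$, or under the identifiability condition $\Theta P_B=0$ used by \citet{BNX}.

More generally, the conclusions of Theorem \ref{thm:main} on coverage and length hold for $\Theta_{1\cdot}$ whenever $\|P_B\Theta_{1\cdot}\|^2=o(m/n)$. Under Assumption \ref{ass:par} below, this follows from the condition $\sqrt n\|\Theta_{1\cdot}\|_1=o(m)$ of \citet{BCFN}. We do not impose that condition. It forces most entries of the row to be $o(n^{-1/2})$, whereas (\ref{goal}) is most demanding when a feature may affect every response.

\section{Methodology}\label{sec:method}

The procedure has three steps. We build proxies for $Z$, estimate the coefficients of an augmented regression in operator norm, and debias. The first step uses an independent pilot sample of size $n_0=\lceil n\sqrt\delta\rceil=o(n)$. The others use the main sample $(\bX,\bY)$ of size $n$, with hidden variables $\bZ$ and noise $\bE$.

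\subsection{Construction of proxies for $Z$}

On the pilot sample, run forward selection from $T=\emptyset$. Add a feature to $T$ as long as some feature lowers the residual sum of squares, summed over responses, by more than $\delta^{1/4}n_0m/s$. Let $V\in\RR^{m\times K}$ contain the top $K$ right singular vectors of the final residual matrix. On the main sample, form the design
\[
\bG=\bigl(\bX,\ \bY V/\sqrt m\bigr)\in\RR^{n\times(p+K)} .
\]
The use of residual singular vectors follows \citet{BCFN}. As with the diversified projections of \citet{FL}, we only need $BV$ to be well conditioned. Define
\[
H=\frac{BV}{\sqrt m},\qquad \Psi=\frac{\Theta V}{\sqrt m},\qquad \Lambda=H^{-1}B,\qquad \Pi=\frac{V\Lambda}{\sqrt m}.
\]
Since $\bY V/\sqrt m=\bX\Psi+\bZ H+\bE V/\sqrt m$, we have the identity
\begin{equation}\label{aug}
\bY=\bG\Phi+\wt\bE,\qquad \Phi=\begin{pmatrix}\Theta-\Psi\Lambda\\ \Lambda\end{pmatrix},\qquad \wt\bE=\bE(I-\Pi).
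\end{equation}
The matrix $\Phi$ has at most $\bar s$ nonzero rows, and $\theta=(I-P_B)\Phi_{1\cdot}$. The regression of $Z$ on $X$, which may be dense, does not appear. If $K=0$, we skip this step and set $\bG=\bX$, $\Phi=\Theta$ and $\Pi=0$.

\subsection{Estimation of $\Phi$ in operator norm}

Below, $C_0,C_1,C_2$ are sufficiently large constants, with $C_1$ chosen after $C_0$.

\paragraph{(a) The spectral estimator.}
For each $j$, minimize $n^{-1}\|\bY_j-\bG\beta\|^2+\lambda\|\beta\|_1$ with $\lambda=C_0\sqrt{(\delta+m/n)/\bar s}$. Let $\wh\Sigma$ be the diagonal matrix of the $m$ residual mean squares.

We relax the set of row-sparse matrices of norm at most one to the convex set
\[
\cU=\Bigl\{U\in\RR^{(p+K)\times m}:\ UU^T\preceq\diag(d)\text{ for some }d\in[0,1]^{p+K}\text{ with }\textstyle\sum_id_i\le3\bar s\Bigr\}.
\]
We also need a thresholding map suited to the operator norm. Given $M$, let $\wh d$ minimize $\|M^T(I-\diag(d))M\|$ over $d\in[0,1]^{p+K}$ with $\sum_id_i\le\bar s$. Let $\cH(M)$ keep the rows with $\wh d_i>1/2$ and set the others to zero.

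Start from $\Phi^{(0)}=0$ and $t_0=C_0\sqrt m$. Given $\Phi^{(l)}$, let $\Lambda^{(l)}$ be its last $K$ rows, and put $\Pi_l=V\Lambda^{(l)}/\sqrt m$ and $\Sigma_l=(I-\Pi_l)^T\wh\Sigma(I-\Pi_l)$. Compute
\begin{equation}\label{sdp}
M^{(l)}\in\argmin_{M\in\Phi^{(l)}+t_l\cU}\ \lambda_{\max}\Bigl(\tfrac1n(\bY-\bG M)^T(\bY-\bG M)-\Sigma_l\Bigr),
\end{equation}
and set $\Phi^{(l+1)}=\cH(M^{(l)})$ and $t_{l+1}=t_l/2$. Return $\wh\Phi=\Phi^{(l)}$ for the first $l$ with
\[
t_l^2<C_1\bigl(\delta+\sqrt{m/n}+m/n+\rho\bigr).
\]
There are $O(\log n)$ iterations. By Schur complements, each consists of two semidefinite programs.

The outer loop resembles iterative hard thresholding \citep{BD}. The set $\cU$ is a Pietsch-type factorization \citep[see][]{Tropp}. The reweighting of rows in $\cH$ is borrowed from robust mean estimation \citep{DKKLMS}, with the active rows playing the part of outliers.

\paragraph{(b) The greedy estimator.}
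This is a block variant of simultaneous matching pursuit \citep{TGS}. Start from $T_0=\emptyset$. Obtain $T_{l+1}$ by adding to $T_l$ the $\bar s$ indices $i\notin T_l$ with the largest values of $\|\bY^TP_{T_l}^\perp\bG_i\|/\|P_{T_l}^\perp\bG_i\|$. After $\lceil C_2\ell\rceil$ steps, return the least squares fit on the selected columns.

\paragraph{(c) The exhaustive estimator.}
Minimize $\max_{|T|\le2\bar s}\|\bG_T^T(\bY-\bG M)\|$ over matrices $M$ with at most $\bar s$ nonzero rows. This search is not polynomial, and serves as a statistical benchmark.

\subsection{Estimation and inference of $\theta$}

Let $\mathcal I=\{1,p+1,\dots,p+K\}$ and $\mu=L\sqrt{\log p/n}$, with $L$ given in Theorem \ref{thm:main}. Let $\bQ$ be the Frobenius projection of $\bG_{\mathcal I}$ onto the convex set
\begin{equation}\label{K}
\mathcal K=\bigl\{Q\in\RR^{n\times(K+1)}:\ \|Q^T\bX_i\|\le n\mu\text{ for }2\le i\le p\bigr\}.
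\end{equation}
This is the residual of a group lasso of $\bG_{\mathcal I}$ on the other features. See \citet{vdGS} for a related multivariate nodewise regression. With $J=\bQ^T\bG_{\mathcal I}/n$, define
\[
\wt\Phi=\wh\Phi_{\mathcal I\cdot}+\tfrac1nJ^{-1}\bQ^T(\bY-\bG\wh\Phi)\in\RR^{(K+1)\times m}.
\]
Let $\wt\Lambda$ be the last $K$ rows of $\wt\Phi$. Our estimator is the residual of the first row on these rows:
\[
\wt\theta=\wt\Phi_{1\cdot}-\wt\Lambda^T\wh a,\qquad \wh a=(\wt\Lambda\wt\Lambda^T)^{-1}\wt\Lambda\,\wt\Phi_{1\cdot}.
\]
Put $\wh\gamma=(1,-\wh a^T)^T$, $\wh\nu=\|\bQ J^{-T}\wh\gamma\|^2/n$ and $\wh\sigma_j^2=\|\bY_j-\bG\wh\Phi_j\|^2/n$. With $z_{\alpha/2}$ the upper $\alpha/2$ normal quantile, the intervals are
\begin{equation}\label{ci}
\CI_j=\wt\theta_j\pm z_{\alpha/2}\,\wh\sigma_j\sqrt{\wh\nu/n},\qquad 1\le j\le m.
\end{equation}

\section{Theoretical analysis}\label{sec:theory}

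\subsection{Assumptions}\label{sec:ass}

Fix $K\ge0$ and $\kappa\ge\max(4,2K)$.

\begin{assumption}\label{ass:dist}
The vector $(X,Z)$ is centered, and $\EE\exp\langle h,(X,Z)\rangle\le\exp(\kappa\|h\|^2/2)$ for all $h$. Its covariance $\Gamma$ has eigenvalues in $[1/\kappa,\kappa]$. The noise is $E\sim N(0,\Sigma_E)$, where $\Sigma_E$ has eigenvalues in $[1/\kappa,\kappa]$, diagonal entries $\sigma_j^2$, and $\|\Sigma_E-\diag(\sigma_1^2,\dots,\sigma_m^2)\|\le\rho$.
\end{assumption}

\begin{assumption}\label{ass:par}
$\Theta$ has at most $s$ nonzero rows and $\|\Theta\|_F^2\le\kappa m$. If $K\ge1$, then $\max_j\|B_j\|\le\kappa$ and $\sigma_K^2(B)\ge m/\kappa$.
\end{assumption}

\begin{assumption}\label{ass:dim}
As $n\to\infty$, we have $p\ge n$, $s\ge1$, $\delta\to0$ and $m\to\infty$. If $K\ge1$, then $m/\sqrt n\to\infty$.
\end{assumption}

Let $\cP(s,\rho)$ be the class of models satisfying Assumptions \ref{ass:dist} and \ref{ass:par}. Theorems \ref{thm:init} and \ref{thm:main} hold along every sequence of models in this class, and hence uniformly over it.

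\begin{remark}
The choice $\rho=\kappa$ allows every noise covariance with spectrum in $[1/\kappa,\kappa]$. The choice $\rho=0$ gives independent noise with unknown, unequal variances. The bound on $\|\Theta\|_F$ says that the responses have bounded variance on average. The conditions on $B$ are the pervasiveness conditions of \citet{BCFN}. The dependence of $Z$ on $X$ may be nonlinear, dense and of constant strength.
\end{remark}

\subsection{Rate of convergence of $\wh\Phi$}

\begin{theorem}\label{thm:init}
Under Assumptions \ref{ass:dist}--\ref{ass:dim}, w.h.p.\ $\wh\Phi$ has at most $q$ nonzero rows and $\|\wh\Phi-\Phi\|^2\lesssim r$, where
\begin{enumerate}
\item[(a)] $q=2\bar s$ and $r=\delta+\sqrt{m/n}+m/n+\rho$ for the spectral estimator;
\item[(b)] $q=\lceil C_2\ell\rceil\bar s$ and $r=m/n+\ell\delta\sqrt m$ for the greedy estimator, provided $\ell\delta\to0$;
\item[(c)] $q=\bar s$ and $r=\delta+m/n$ for the exhaustive estimator.
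\end{enumerate}
\end{theorem}

The rate in part (a) contains no product of $s$ with a power of $m$. It needs no assumption on the rank of $\Theta$ and no lower bound on the size of its nonzero rows.

\subsection{Asymptotic normality and efficiency of $\wt\theta$}

Write $\Theta_{1\cdot}=\theta+B^Ta_0$ with $a_0\in\RR^K$. With $e_1$ the first basis vector of $\RR^p$, define
\[
\nu_*=\begin{pmatrix}e_1\\-a_0\end{pmatrix}^T\Gamma^{-1}\begin{pmatrix}e_1\\-a_0\end{pmatrix}.
\]
If $Z$ were observed and $p$ were fixed, least squares would estimate $\theta_j=\Theta_{1j}-a_0^TB_j$ with asymptotic variance $\sigma_j^2\nu_*/n$, for given $a_0$. When $\Theta P_B=0$, this is the oracle variance in Section 4.3 of \citet{BCFN}.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{ass:dist}--\ref{ass:dim}, suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $\wh\Phi$ is the spectral estimator and $s\log p=o(\min\{\sqrt{nm},\,n,\,m/\rho\})$;
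\item[(b)] $\wh\Phi$ is the greedy estimator and $\ell s\log p=o(\min\{\sqrt n\,m^{1/4},\,n\})$;
\item[(c)] $\wh\Phi$ is the exhaustive estimator and $s\log p=o(\min\{\sqrt{nm},\,n\})$.
\end{enumerate}
With $q$ and $r$ from Theorem \ref{thm:init}, let $b_n=qr\log p/m$ and choose $L=b_n^{-1/4}$. Then $b_n\to0$ and
\[
\sqrt n(\wt\theta-\theta)=\zeta+\Delta,\qquad
\frac{\|\Delta\|^2}m=O_\PP\Bigl(\sqrt{b_n}+1\{K\ge1\}\frac n{m^2}\Bigr)=o_\PP(1).
\]
Conditionally on the pilot sample and $(\bX,\bZ)$, we have $\zeta\sim N(0,\nu\Sigma_E)$, where $c\le\nu\le(1+o(1))\nu_*$ w.h.p. The intervals (\ref{ci}) satisfy (\ref{goal}), and
\[
\frac1m\sum_{j=1}^m|\CI_j|\le(1+o_\PP(1))\,\frac1m\sum_{j=1}^m2z_{\alpha/2}\,\sigma_j\sqrt{\nu_*/n}.
\]
\end{theorem}

\begin{remark}[A prespecified response]
By the lower bound of \citet{CG}, some exceptional responses must be allowed once $s\log p\gg\sqrt n$ and $p\ge s^3$. Suppose, however, that the parameters are drawn from a distribution on $\cP(s,\rho)$ under which the responses are exchangeable. If the procedure is run after a uniformly random relabelling of the responses, all $m$ unconditional coverage probabilities are equal. By (\ref{goal}), each then tends to $1-\alpha$.
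\end{remark}

\subsection{Optimality of the sparsity condition}

Let $\cP_0\subset\cP(s,0)$ consist of the models with Gaussian $(X,Z)$, $\Sigma_E=I_m$ and $\Theta P_B=0$.

\begin{theorem}\label{thm:lower}
Let $s\ge2$, $p\ge\max(n,s^3)$, $m\ge2K$ and $\alpha<1/2$. Put
\[
\tau=\min\{(s-1)\log p/(4n),\ \log(2m)\}.
\]
Suppose that intervals based on $n$ observations satisfy $\inf_{\cP_0}m^{-1}\sum_j\PP(\theta_j\in\CI_j)\ge1-\alpha-o(1)$. Then
\[
\sup_{\cP_0}\frac1m\sum_{j=1}^m\EE|\CI_j|\ \ge\ (1-2\alpha-o(1))\,\frac{2\sinh(\tau/2)}{\sqrt m}.
\]
In particular, the left side is of larger order than $n^{-1/2}$ if $s\log p\gg n\log(1+\sqrt{m/n})$.
\end{theorem}

For $m\lesssim n$, the last condition is $s\log p\gg\sqrt{nm}$. Thus Theorem \ref{thm:main}(c) is sharp for every $\rho$, and the polynomial-time result (a) is sharp for $\rho\lesssim\sqrt{m/n}$. For $m\gg n$, the upper and lower thresholds differ by a factor of order $\log(m/n)$.

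\subsection{The computational cost of correlated noise}

When $\rho\gg\sqrt{m/n}$, the contribution of weak features to the residual covariance can be mistaken for noise correlation. The next result indicates that the resulting loss is not specific to our estimators. It uses the low-degree framework surveyed by \citet{KWB}.

\begin{theorem}\label{thm:lowdeg}
Let $K=0$, $s\ge2$, $p\ge\max(n,s^3)$, $s\log p\le n$, $0<\rho\le1$ and $1\le D\le n$. Let $\PP_0$ be the model in which $(X,Y)$ is standard Gaussian, so that $\theta=0$. There is a prior $\pi$ on $\cP(s,\rho)$ under which
\[
\min_jn\theta_j^2\ \gtrsim\ \min\Bigl\{\frac{\rho\,s\log p}m,\ \frac{(s\log p)^2}{n\sqrt{mD}}\Bigr\},
\]
and such that $|\EE_\pi f-\EE_0f|\le o(1)\sqrt{\mathrm{Var}_0(f)}$ uniformly over polynomials $f(\bX,\bY)$ of degree at most $D$.
\end{theorem}

If $s\log p\gg\max\{m/\rho,\sqrt n(mD)^{1/4}\}$, every $|\theta_j|$ is of larger order than $n^{-1/2}$ under $\pi$. Valid root-$n$ intervals with $\alpha<1/2$ would then distinguish the two models. Indeed, the expected fraction of intervals containing zero would be at least $1-\alpha-o(1)$ under $\PP_0$, and at most $\alpha+o(1)$ under $\pi$. Yet no polynomial of degree $D$ separates the models. For polylogarithmic $D$ and $m\le n$, Theorems \ref{thm:lower} and \ref{thm:lowdeg} together match (\ref{comp}) up to logarithms. A low-degree bound is evidence of hardness, and is not a proof against all polynomial-time algorithms.

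\section{Practical considerations}\label{sec:prac}

The procedure takes $K$ and upper bounds on $s$, $\rho$ and $\kappa$ as inputs. We do not study their data-driven choice. The semidefinite programs have polynomial size but would be costly for genome-wide data, and we report no numerical experiments.

Theorem \ref{thm:main} does not contain the main theorem of \citet{BCFN}. Theirs concerns each fixed entry. It also allows sub-Gaussian noise and some designs with spiked covariance, and it does not bound $\|\Theta\|_F$ as we do.

\appendix

\section{Main proofs}

In the proofs of Theorems \ref{thm:init} and \ref{thm:main}, we condition on a pilot sample satisfying Lemma \ref{lem:proxy}. The matrices $V,H,\Psi,\Lambda,\Pi,\Phi$ are then fixed. We write $|h|=\|h\|+\|h\|_1/\sqrt{\bar s}$ for $h\in\RR^{p+K}$, and
\begin{equation}\label{G0}
\bG^0=(\bX,\bZ)R,\qquad R=\begin{pmatrix}I&\Psi\\0&H\end{pmatrix},\qquad\text{so that}\quad \bG=\bG^0+(0,\bE V/\sqrt m).
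\end{equation}

\subsection{Proof of Theorem \ref{thm:init}: rates in operator norm}

\paragraph{Part (a).}
We first show that, for every $M$, the matrix $\cH(M)$ has at most $2\bar s$ nonzero rows and
\begin{equation}\label{thr}
\|\cH(M)-\Phi\|\le(1+\sqrt2)\|M-\Phi\|.
\end{equation}
The set $T=\{i:\wh d_i>1/2\}$ has at most $2\bar s$ elements. The indicator of the row support of $\Phi$ is feasible for $d$, so the optimal value is at most $\|M-\Phi\|^2$. Since $1-\wh d_i\ge1/2$ outside $T$,
\[
\|M-\cH(M)\|^2\le2\|M^T(I-\diag(\wh d))M\|\le2\|M-\Phi\|^2 .
\]
This proves (\ref{thr}).

Next, let $U\in\cU$ and $\|v\|=1$. Then $\|Uv\|\le1$. For every sign vector $\epsilon$, we have $(\epsilon^TUv)^2\le\epsilon^TUU^T\epsilon\le3\bar s$. Hence $\|Uv\|_1\le\sqrt{3\bar s}$ and $|Uv|\le3$.

We prove by induction that $\Phi^{(l)}$ has at most $2\bar s$ nonzero rows and $\|\Phi^{(l)}-\Phi\|\le t_l$. We work on the events of Lemmas \ref{lem:design} and \ref{lem:var}. No constant in the induction depends on $C_1$. The case $l=0$ holds because $\|\Phi\|\lesssim\sqrt m$.

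Assume the claim for $l$, write $t=t_l$, and suppose $t^2\ge C_1r$. Taking $d$ to be the indicator of the row support of $\Phi-\Phi^{(l)}$ shows that $\Phi$ is feasible in (\ref{sdp}). The optimal value is therefore at most
\[
\eta:=\|\wt\bE^T\wt\bE/n-\Sigma_l\|.
\]
We have $\|\Pi\|\lesssim1$ and $\|\Pi_l-\Pi\|\le1\{K\ge1\}\,t/\sqrt m\lesssim1$. Lemma \ref{lem:var} gives $\|\bE^T\bE/n-\wh\Sigma\|\lesssim r$ and $\|\wh\Sigma\|\lesssim1+r$. Consequently,
\[
\eta\lesssim r+(1+r)\|\Pi_l-\Pi\|\lesssim r+t\sqrt r,
\]
where we used $1/m\le m/n\le r$ for $K\ge1$.

Fix a unit vector $v$ and let $h=(M^{(l)}-\Phi)v$. Both $M^{(l)}$ and $\Phi$ lie in $\Phi^{(l)}+t\cU$, so $|h|\le6t$. By optimality,
\[
\tfrac1n\|\wt\bE v-\bG h\|^2\le v^T\Sigma_lv+\eta\le\tfrac1n\|\wt\bE v\|^2+2\eta .
\]
Thus $\|\bG h\|^2/n\le2\eta+2\langle\bG h,\wt\bE v\rangle/n$. Applying Lemma \ref{lem:design}(iii) to both sides and maximizing over $v$ gives
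\[
\|M^{(l)}-\Phi\|^2\lesssim\sqrt\delta\,t^2+r+t\sqrt r\le\bigl(\sqrt\delta+C_1^{-1}+C_1^{-1/2}\bigr)t^2 .
\]
For $C_1$ and $n$ large, it follows that $\|M^{(l)}-\Phi\|\le t/5$. By (\ref{thr}), $\|\Phi^{(l+1)}-\Phi\|\le t/2$, which completes the induction. At termination, $t_l^2<C_1r$.

\paragraph{Part (b).}
Write $\wt\bE=\bN+\bE'$, where
\[
\bN=\bE V(V^T\Sigma_EV)^{-1}V^T\Sigma_E(I-\Pi),
\]
and $\bN=0$ if $K=0$. By Gaussianity, $\bE'$ is independent of $(\bX,\bZ,\bE V)$. Its rows are independent $N(0,\Sigma')$ vectors with $\|\Sigma'\|\lesssim1$. Put $\bF=\bG\Phi$ and $\bF'=\bF+\bN$.

For disjoint sets $T$ and $A$ with $|T|\le q$ and $|A|=\bar s$, let $U=U_{T,A}$ have columns $P_T^\perp\bG_i/\|P_T^\perp\bG_i\|$, $i\in A$. Apply Lemma \ref{lem:design} with $k=2q$. Part (i) gives
\[
\|P_T^\perp\bG_Ax\|=\min_y\|\bG_Ax-\bG_Ty\|\asymp\sqrt n\|x\|,
\]
so all singular values of $U$ are of order one. Since $\bN$ has rank at most $K$, part (ii) gives
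\[
\|U^T\bN\|_F^2\lesssim\|P_{T\cup A}\bE\|^2\lesssim m+q\log p .
\]

Condition on $(\bX,\bZ,\bE V)$ and expand
\[
\|U^T\bY\|_F^2=\|U^T\bF'\|_F^2+2\langle UU^T\bF',\bE'\rangle+\|U^T\bE'\|_F^2 .
\]
The middle term is Gaussian with standard deviation $\lesssim\|U^T\bF'\|_F$. The last term is a Gaussian quadratic form with matrix $U^TU\otimes\Sigma'$. Its mean is $\bar s\tr\Sigma'$, whatever $T$ and $A$ are. There are at most $e^{Cq\log p}$ pairs $(T,A)$. By Lemma \ref{lem:aux}(iii) and a union bound, w.h.p.\ for all pairs,
\[
\bigl|\|U^T\bY\|_F^2-\bar s\tr\Sigma'-\|U^T\bF'\|_F^2\bigr|\le\tfrac12\|U^T\bF'\|_F^2+C\bigl(\sqrt{\bar smq\log p}+q\log p\bigr).
\]
With $w=m+\sqrt m\,q\log p$, this implies
\begin{equation}\label{score}
\tfrac14\|U^T\bF\|_F^2-Cw\le\|U^T\bY\|_F^2-\bar s\tr\Sigma'\le3\|U^T\bF\|_F^2+Cw .
\end{equation}

Let $f_l=\|P_{T_l}^\perp\bF\|_F^2$ and $A_l=T_{l+1}\setminus T_l$. Choose a set $A_*$ of size $\bar s$, disjoint from $T_l$, that contains every index of a nonzero row of $\Phi$ outside $T_l$. The columns of $P_{T_l}^\perp\bF$ lie in the span of $U_{T_l,A_*}$, so $\|U_{T_l,A_*}^T\bF\|_F^2\gtrsim f_l$. The block $A_l$ maximizes $\|U_{T_l,A}^T\bY\|_F^2$ over $A$. Hence (\ref{score}) gives
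\[
f_l-f_{l+1}\gtrsim\|U_{T_l,A_l}^T\bF\|_F^2\ge cf_l-Cw .
\]
The contraction constant does not depend on $C_2$, and $f_0\lesssim nm$. For $C_2$ large, the final set $T$ therefore satisfies $\|P_T^\perp\bF\|_F^2\lesssim w$. Finally, $\bG(\wh\Phi-\Phi)=P_T\wt\bE-P_T^\perp\bF$. Lemma \ref{lem:design} then gives $\|\wh\Phi-\Phi\|^2\lesssim w/n\lesssim r$.

\paragraph{Part (c).}
Let $T$ be the union of the row supports of $\wh\Phi$ and $\Phi$. Comparing the objective at these two matrices gives
\[
n\|\wh\Phi-\Phi\|\lesssim\|\bG_T^T\bG(\wh\Phi-\Phi)\|\le2\max_{|T'|\le2\bar s}\|\bG_{T'}^T\wt\bE\|\lesssim\sqrt{n(m+s\log p)},
\]
by Lemma \ref{lem:design}. \qed

\subsection{Proof of Theorem \ref{thm:main}: asymptotic normality of $\wt\theta$}

Let $y=s\log p/\sqrt{nm}$. In cases (a), (b) and (c) respectively, $b_n$ is of order
\[
y^2+y+\delta+\frac{\rho s\log p}m,\qquad \ell\delta+\frac{(\ell s\log p)^2}{n\sqrt m},\qquad y^2+\delta .
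\]
So $b_n\to0$ and $L\to\infty$. Put
\[
\xi^2=\mu^2qr+1\{K\ge1\}/m=\sqrt{b_n}\,m/n+1\{K\ge1\}/m=o(m/n).
\]
Since $r\ge m/n$, we have $q\log p=o(n)$ and $m/n^2\lesssim\xi^2$. If $K\ge1$, also $2/n\le1/m+m/n^2\lesssim\xi^2$.

\paragraph{Step 1: expansion of $\wt\Phi$.}
Let $\bX_{-1}$ be $\bX$ without its first column. By (\ref{aug}) and the definition of $J$,
\[
\wt\Phi-\Phi_{\mathcal I\cdot}=\tfrac1nJ^{-1}\bQ^T\bX_{-1}(\Phi-\wh\Phi)_{\mathcal I^c\cdot}+\tfrac1nJ^{-1}\bQ^T\wt\bE .
\]
Let $\bQ_0$ be the projection of $\bG^0_{\mathcal I}$ onto $\mathcal K$, and let $J_0=\bQ_0^T\bG^0_{\mathcal I}/n$. Both are independent of $\bE$. If $K=0$, they equal $\bQ$ and $J$. Otherwise, since projection onto $\mathcal K$ is $1$-Lipschitz, w.h.p.
\begin{equation}\label{lip}
\|\bQ-\bQ_0\|_F\le\|\bE V\|_F/\sqrt m\lesssim\sqrt{n/m},\qquad\|J-J_0\|\lesssim1/\sqrt m .
\end{equation}
Lemma \ref{lem:proj} then gives $\|J^{-1}\|\lesssim1$.

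The matrix $\Phi-\wh\Phi$ has at most $2q$ nonzero rows. By (\ref{K}), the first term of the expansion therefore has norm $\lesssim\mu\sqrt{qr}\le\xi$. If $K=0$, the second term equals
\[
\Xi:=J_0^{-1}\bQ_0^T\bE/n .
\]
If $K\ge1$, it differs from $\Xi$ by
\[
\tfrac1nJ^{-1}(\bQ-\bQ_0)^T\wt\bE-\tfrac1nJ^{-1}\bQ_0^T\bE\Pi+\tfrac1n(J^{-1}-J_0^{-1})\bQ_0^T\bE .
\]
We have $\|\wt\bE\|=O_\PP(\sqrt n+\sqrt m)$. Conditional second moments give $\|\bQ_0^T\bE V\|=O_\PP(\sqrt n)$ and $\|\bQ_0^T\bE\|=O_\PP(\sqrt{nm})$. So the difference is $O_\PP(m^{-1/2}+n^{-1/2})$. In all cases,
\[
\wt\Phi=\Phi_{\mathcal I\cdot}+\Xi+\Rem,\qquad\|\Rem\|=O_\PP(\xi),\qquad\|\Xi\|=O_\PP(\sqrt{m/n}).
\]

\paragraph{Step 2: the final projection.}
We have $\Phi_{1\cdot}=\theta+\Lambda^Ta$ with $a=H^Ta_0-\Psi_{1\cdot}$, and $\|a\|\lesssim1$. Let $\gamma=(1,-a^T)^T$ and
\[
u=\wt\Phi^T\gamma=\theta+(\Xi+\Rem)^T\gamma .
\]
If $K=0$, then $\wt\theta=u$. If $K\ge1$, then $\wt\theta$ is the residual of $u$ on the rows of $\wt\Lambda$. Since $\Lambda\theta=0$,
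\[
\wt\Lambda u=(\wt\Lambda-\Lambda)\theta+\Lambda(\Xi+\Rem)^T\gamma+(\wt\Lambda-\Lambda)(\Xi+\Rem)^T\gamma .
\]
Here $\wt\Lambda-\Lambda$ consists of the last $K$ rows of $\Xi+\Rem$. Because $\|\theta\|+\|\Lambda\|_F\lesssim\sqrt m$, conditional second moments give $\|\Xi\theta\|+\|\Xi\Lambda^T\|=O_\PP(\sqrt{m/n})$. Hence
\[
\|\wt\Lambda u\|=O_\PP\bigl(\sqrt{m/n}+\sqrt m\,\xi+m/n\bigr)=O_\PP(\sqrt m\,\xi).
\]
Also $\sigma_K(\wt\Lambda)\gtrsim\sqrt m$ w.h.p. It follows that $\|\wt\theta-u\|=O_\PP(\xi)$ and
\[
\|\wh a-a\|=\|(\wt\Lambda\wt\Lambda^T)^{-1}\wt\Lambda u\|=o_\PP(1).
\]

Set $\omega=\bQ_0J_0^{-1}\gamma$, $\zeta=\bE^T\omega/\sqrt n=\sqrt n\,\Xi^T\gamma$ and $\nu=\|\omega\|^2/n$. On the vanishing event where $\omega$ is undefined, take it to be any fixed nonzero vector. Then $\zeta$ has the stated conditional law, and $\|\Delta\|^2=O_\PP(n\xi^2)$, as claimed.

\paragraph{Step 3: the variance.}
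We have $\omega^T\bG^0_{\mathcal I}/n=\gamma^T$. So $\omega^T\bX_1=n$, and $\nu\ge n/\|\bX_1\|^2\ge c$. The rows of $\bG^0$ have covariance $R^T\Gamma R$. By Lemma \ref{lem:proj},
\[
\nu\le\gamma^TJ_0^{-1}\gamma\le(1+o(1))\,\gamma^T[(R^T\Gamma R)^{-1}]_{\mathcal I\mathcal I}\,\gamma=(1+o(1))\nu_* .
\]
The last equality holds because $R^T(e_1^T,-a_0^T)^T=(e_1^T,-a^T)^T$. By (\ref{lip}) and Step 2, $\wh\nu-\nu=o_\PP(1)$.

Since $\wh\Phi-\Phi$ has at most $2q$ nonzero rows, $\|\bG(\wh\Phi-\Phi)\|_F^2\lesssim nqr$. Also $\|\bE\Pi\|_F^2\lesssim n$, and $\EE(\|\bE_j\|/\sqrt n-\sigma_j)^2\lesssim1/n$. The triangle inequality gives
\[
\frac1m\sum_j(\wh\sigma_j-\sigma_j)^2=O_\PP\Bigl(\frac{qr}m+\frac1m+\frac1n\Bigr)=o_\PP(1).
\]
These bounds prove the statement about length.

\paragraph{Step 4: coverage.}
Let $S_j=\sqrt n(\wt\theta_j-\theta_j)/(\wh\sigma_j\sqrt{\wh\nu})$ and $S_j^0=\zeta_j/(\sigma_j\sqrt\nu)$. Each $S_j^0$ is exactly $N(0,1)$. Draw $j$ uniformly from $\{1,\dots,m\}$, independently of the data. By Markov's inequality given the data, $\Delta_j$ and $\wh\sigma_j-\sigma_j$ tend to zero in probability. Hence so does $S_j-S_j^0$. For every $\epsilon>0$,
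\[
\frac1m\sum_j\bigl|\PP(|S_j|\le z_{\alpha/2})-(1-\alpha)\bigr|\le\epsilon+\frac1m\sum_j\PP(|S_j-S_j^0|>\epsilon)=\epsilon+o(1).
\]
This proves (\ref{goal}). \qed

\subsection{Proof of Theorem \ref{thm:lower}: the statistical lower bound}

We spread a construction in the style of \citet{CG} evenly over the responses. Comparing two mixtures with opposite signs keeps the noise covariance equal to $I_m$.

Define $g_0>0$ by $1-2g_0^2=e^{-\tau}$. Let $(X_{-1},(X_1,Y_0))$ have the law $\PP_{u,g}$ of Lemma \ref{lem:mix}, with $g=(\pm g_0,g_0)^T$. Given $X_{-1}$, the pair $(X_1,Y_0)$ has mean $g\,u^TX_{-1}$ and covariance $I_2-gg^T$. Therefore
\[
Y_0=\beta^TX+\sigma\epsilon_0,\qquad \beta^TX=\frac{\mp g_0^2X_1+g_0u^TX_{-1}}{1-g_0^2},\qquad\sigma^2=\frac{1-2g_0^2}{1-g_0^2},
\]
where $\epsilon_0\sim N(0,1)$ is independent of $X$. The value of $\sigma$ is the same for both signs.

Let $v=m^{-1/2}(1,\dots,1)^T$. If $K\ge1$, let the rows of $B$ have disjoint supports, each with $\lfloor m/(2K)\rfloor$ entries equal to $1$ and as many equal to $-1$. Then $Bv=0$ and $\sigma_K^2(B)\ge m/(2K)$. With independent standard Gaussian vectors $Z$ and $\epsilon$, set
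\[
Y=vY_0/\sigma+(I-vv^T)\epsilon+B^TZ .
\]
This is model (\ref{model}) with $\Theta=\beta v^T/\sigma$ and $\Sigma_E=I_m$. The eigenvalues of $\Gamma$ lie in $[1-g_0,1+g_0]\subset[1/4,4]$. Moreover,
\[
\|\Theta\|_F^2=e^\tau\,\frac{g_0^2(1+g_0^2)}{1-g_0^2}\le3m .
\]
So the model belongs to $\cP_0$. Its target is $\theta^\pm=\mp\vartheta v$, where $\vartheta\ge g_0^2e^{\tau/2}=\sinh(\tau/2)$ does not depend on $u$.

Let $\bar\PP_\pm$ be the laws of the sample, mixed over $u$. Use the inequality $(1-x)^y\le1-xy$ for $x,y\in[0,1]$, and Lemma \ref{lem:mix}. The $\chi^2$ divergence of either mixture of $(X,Y_0)$-samples from the standard Gaussian law is at most
\[
\EE\,e^{n\tau\langle u,u'\rangle}-1\le\EE\,p^{N/4}-1\to0 .
\]
The data are obtained from these samples by the same randomization for both signs. So the total variation distance between $\bar\PP_+$ and $\bar\PP_-$ tends to zero. The coverage assumption now gives
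\[
\frac1m\sum_j\bar\PP_+\bigl(\theta_j^+\in\CI_j\text{ and }\theta_j^-\in\CI_j\bigr)\ge1-2\alpha-o(1).
\]
On each of these events, $|\CI_j|\ge2\vartheta/\sqrt m$. This proves the bound.

For the last claim, if $\tau=\log(2m)$ then $\sinh(\tau/2)\gtrsim\sqrt m$. Otherwise $\tau/2\ge A_n\log(1+\sqrt{m/n})$ with $A_n\to\infty$. In that case $2\sinh(\tau/2)\ge e^{\tau/2}-1\ge A_n\sqrt{m/n}$. \qed

\subsection{Proof of Theorem \ref{thm:lowdeg}: the low-degree bound}

We use a canonical correlation model with one sparse direction and one dense direction. Compare \citet{GMZ} for hardness with two sparse directions. Let $v$ be uniform on $\{\pm m^{-1/2}\}^m$, independently of $u$, and put
\[
g_1^2=\frac{(s-1)\log p}{16n}\le\frac1{16},\qquad g_2^2=\min\bigl\{\rho/4,\ g_1^2\sqrt{m/D}\bigr\}.
\]
Let $(X_{-1},(X_1,Y))$ have the law $\PP_{u,g}$ with $g=(g_1,g_2v^T)^T$. Gaussian conditioning gives
\[
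\Theta^TX=\frac{g_2(u^TX_{-1}-g_1X_1)}{1-g_1^2}\,v,\qquad\Sigma_E=I-\frac{g_2^2}{1-g_1^2}vv^T .
\]
This model belongs to $\cP(s,\rho)$, and $\theta_j^2\ge g_1^2g_2^2/m$ for every $j$. The first claim follows.

Let $\cL^{=k}$ and $\cL^{\le D}$ denote Hermite components in $L^2(\PP_0)$. For $0\le t\le1$, the Ornstein--Uhlenbeck operator that multiplies the $k$th component by $t^k$ maps $\cL_{u,g}$ to $\cL_{u,t^2g}$. By Lemma \ref{lem:mix},
\[
\sum_kt^k\,\EE_0[\cL^{=k}_{u,g}\cL^{=k}_{u',g'}]=\bigl(1-t^2\langle u,u'\rangle\langle g,g'\rangle\bigr)^{-n}.
\]
Compare coefficients and average over two independent draws from the prior. The mixture likelihood ratio $\cL$ then satisfies
\[
\EE_0(\cL^{\le D})^2=\sum_{d\le D/2}\binom{n+d-1}d\,\EE\langle u,u'\rangle^d\,\EE\langle g,g'\rangle^d .
\]
The binomial coefficient is at most $(2n)^d/d!$. Khintchine's inequality gives $(\EE|\langle v,v'\rangle|^d)^{1/d}\le\sqrt{d/m}$. So
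\[
\EE|\langle g,g'\rangle|^d\le\bigl(g_1^2+g_2^2\sqrt{D/m}\bigr)^d\le(2g_1^2)^d .
\]
Hence $\EE_0(\cL^{\le D})^2\le\EE\,e^{4ng_1^2\langle u,u'\rangle}=\EE\,p^{N/4}\to1$. For $f$ of degree at most $D$,
\[
\EE_\pi f-\EE_0f=\EE_0[(\cL^{\le D}-1)(f-\EE_0f)].
\]
The Cauchy--Schwarz inequality completes the proof. \qed

\section{Technical lemmas}

Lemmas \ref{lem:proxy}--\ref{lem:proj} hold under Assumptions \ref{ass:dist}--\ref{ass:dim}. Lemmas \ref{lem:design}--\ref{lem:proj} are conditional on a pilot sample satisfying Lemma \ref{lem:proxy}.

\subsection{Lemmas used in the proof of Theorem \ref{thm:init}}

\begin{lemma}\label{lem:proxy}
If $K\ge1$, then w.h.p.\ all singular values of $H$ are of order one. On this event,
\[
\|\Psi\|+\|\Pi\|+\|R\|+\|R^{-1}\|+\max_j\|\Lambda_j\|\lesssim1,\qquad\sigma_K(\Lambda)\gtrsim\sqrt m,\qquad\|\Phi\|_F\lesssim\sqrt m .
\]
Given the pilot sample, the rows of $\bG$, and those of $\bG^0$, are then i.i.d.\ and sub-Gaussian with a bounded constant, and their covariance has eigenvalues of order one.
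\end{lemma}

\begin{proof}
In this proof, all data matrices refer to the pilot sample. Let $\eta=\delta^{1/4}$, and let $S$ be the row support of $\Theta$. By Lemma \ref{lem:aux}, w.h.p.\ $\|\bX_S\|+\|\bZ\|\lesssim\sqrt{n_0}$ and $\|\bE\|\lesssim\sqrt{n_0}+\sqrt m$. Hence $\|\bY\|_F^2\lesssim n_0m$, and the selection stops with $|T|\le Cs/\eta$.

We have $s\log p/(\eta n_0)\le\delta^{1/4}\to0$. By Lemma \ref{lem:aux}(ii) and a union bound, w.h.p.\ every set of at most $Cs/\eta+\bar s$ columns of $(\bX,\bZ)$ has singular values of order $\sqrt{n_0}$.

Let $\wh{\bm\epsilon}=P_T^\perp\bY$. Adding $i\notin T$ lowers the residual sum of squares by $\|\wh{\bm\epsilon}^T\bX_i\|^2/\|P_T^\perp\bX_i\|^2$. The stopping rule therefore gives $\|\wh{\bm\epsilon}^T\bX_i\|^2\lesssim\eta n_0^2m/s$ for $i\notin T$, and this quantity is zero for $i\in T$. Summing over $T\cup S$ shows that $\|P_{T\cup S}\wh{\bm\epsilon}\|_F^2\lesssim\eta n_0m$. Thus, in operator norm,
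\[
\wh{\bm\epsilon}=P_{T\cup S}^\perp(\bZ B+\bE)+P_{T\cup S}\wh{\bm\epsilon}=P_{T\cup S}^\perp\bZ B+o(\sqrt{n_0m}).
\]
The singular values of $P_{T\cup S}^\perp\bZ$ are of order $\sqrt{n_0}$. Weyl's inequality gives $\sigma_K(\wh{\bm\epsilon}V)=\sigma_K(\wh{\bm\epsilon})\gtrsim\sqrt{n_0m}$. A second application gives $\sigma_K(P_{T\cup S}^\perp\bZ BV)\gtrsim\sqrt{n_0m}$, so $\sigma_K(BV)\gtrsim\sqrt m$. The other claims follow from the definitions, (\ref{G0}), and $\|B\|_F+\|\Theta\|_F\lesssim\sqrt m$.
\end{proof}

\begin{lemma}\label{lem:design}
Let $k\ge1$ satisfy $k\log p=o(n)$, and let $\Gamma_G$ be the covariance of a row of $\bG$. W.h.p.,
\begin{enumerate}
\item[(i)] $\|\bG_T^T\bG_T/n-(\Gamma_G)_{TT}\|\lesssim\sqrt{k\log p/n}$ for all $|T|\le k$;
\item[(ii)] $\|\bG_T^T\bE\|\lesssim\sqrt{n(m+k\log p)}$ for all $|T|\le k$;
\item[(iii)] for all $h$ and all unit vectors $v$,
\[
\bigl|\tfrac1n\|\bG h\|^2-h^T\Gamma_Gh\bigr|\lesssim\sqrt\delta\,|h|^2,\qquad\tfrac1n|\langle\bG h,\wt\bE v\rangle|\lesssim\sqrt{\delta+m/n}\ |h| .
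\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i), and its analogue for $\bG^0$, follow from Lemma \ref{lem:aux}(ii) and a union bound over $T$.

For (ii), condition on $\bG^0$. If $O_T$ is an orthonormal basis of the span of $\bG^0_T$, then $O_T^T\bE\Sigma_E^{-1/2}$ is a standard Gaussian matrix. Lemma \ref{lem:aux}(i) and a union bound prove (ii) with $\bG^0$ in place of $\bG$. If $K\ge1$, passing to $\bG$ adds at most $\|\bE V\|\|\bE\|/\sqrt m\lesssim n/\sqrt m+\sqrt n\lesssim\sqrt{nm}$.

For (iii), sort the coordinates of $h$ by decreasing magnitude and split them into blocks $h^{(1)},h^{(2)},\dots$ of size $\bar s$. Since $\|h^{(i+1)}\|\le\|h^{(i)}\|_1/\sqrt{\bar s}$, we have $\sum_i\|h^{(i)}\|\le|h|$. With $k=2\bar s$, apply (i) to each pair of blocks and (ii) to each block, and use $\|I-\Pi\|\lesssim1$.
\end{proof}

\begin{lemma}\label{lem:var}
With $r=\delta+\sqrt{m/n}+m/n+\rho$, w.h.p.\ $\|\bE^T\bE/n-\Sigma_E\|+\|\wh\Sigma-\Sigma_E\|\lesssim r$.
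\end{lemma}

\begin{proof}
Let $\epsilon=\sqrt{m/n}+m/n$. Lemma \ref{lem:aux}(ii) gives $\|\bE^T\bE/n-\Sigma_E\|\lesssim\epsilon$.

Let $h$ be the difference between the $j$th lasso solution and $\Phi_j$. For $C_0$ large, Lemma \ref{lem:design}(iii) gives $2|\langle\bG h,\wt\bE_j\rangle|/n\le\lambda\sqrt{\bar s}\,|h|/2$. The basic inequality of the lasso then yields
\[
\tfrac1n\|\bG h\|^2+\tfrac\lambda2\|h\|_1\le\tfrac52\lambda\sqrt{\bar s}\,\|h\| .
\]
So $|h|\le6\|h\|$, and Lemma \ref{lem:design}(iii) gives $\|\bG h\|^2/n\asymp\|h\|^2$. It follows that $|h|^2\lesssim\delta+m/n$. Therefore, simultaneously for all $j$,
\[
\bigl|\wh\Sigma_{jj}-\|\wt\bE_j\|^2/n\bigr|\lesssim\delta+m/n .
\]
If $K\ge1$, then $\|\wt\bE_j-\bE_j\|/\sqrt n=\|\bE V\Lambda_j\|/\sqrt{nm}\lesssim m^{-1/2}\le\min(1,\epsilon)$. Together with $|\|\bE_j\|^2/n-\sigma_j^2|\lesssim\epsilon$, this gives $\max_j|\wh\Sigma_{jj}-\sigma_j^2|\lesssim\delta+\epsilon$. The off-diagonal part of $\Sigma_E$ contributes at most $\rho$.
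\end{proof}

\subsection{A lemma used in the proof of Theorem \ref{thm:main}}

\begin{lemma}\label{lem:proj}
Suppose $L\to\infty$, and let $\Sigma_\perp$ be the inverse of $[(R^T\Gamma R)^{-1}]_{\mathcal I\mathcal I}$. Then $J_0$ is symmetric, and w.h.p.
\[
\|\bQ_0\|_F\lesssim\sqrt n,\qquad J_0\succeq\bQ_0^T\bQ_0/n\succeq(1-o(1))\Sigma_\perp\succeq cI .
\]
\end{lemma}

\begin{proof}
Since $0\in\mathcal K$, we have $\|\bQ_0\|_F\le\|\bG^0_{\mathcal I}\|_F\lesssim\sqrt n$. The point $0$ is strictly feasible, so the Karush--Kuhn--Tucker conditions give
\[
\bG^0_{\mathcal I}-\bQ_0=\sum_{i\ge2}\alpha_i\bX_iw_i^T,\qquad w_i=\frac{\bQ_0^T\bX_i}{n\mu},
\]
where $\alpha_i\ge0$, and $\|w_i\|=1$ whenever $\alpha_i>0$. Hence
\[
J_0-\bQ_0^T\bQ_0/n=\mu\sum_i\alpha_iw_iw_i^T\succeq0 .
\]
Taking traces shows that $\mu\sum_i\alpha_i\le\tr J_0\lesssim1$.

Let $\bW$ contain the residuals of the population linear regression of $\bG^0_{\mathcal I}$ on $\bX_{-1}$. Its rows are sub-Gaussian, have covariance $\Sigma_\perp\succeq cI$, and are uncorrelated with $X_{-1}$. By Lemma \ref{lem:aux}(ii) and a union bound, w.h.p.\ $\max_{i\ge2}\|\bW^T\bX_i\|/n\lesssim\mu/L$. Also, both $\bW^T\bW/n$ and $\bW^T\bG^0_{\mathcal I}/n$ equal $\Sigma_\perp+o(1)$. Therefore
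\[
\tfrac1n\|\bW^T(\bG^0_{\mathcal I}-\bQ_0)\|\lesssim\frac\mu L\sum_i\alpha_i\lesssim\frac1L,
\]
and so $\bW^T\bQ_0/n=\Sigma_\perp+o(1)$. The claim follows from $\bQ_0^T\bQ_0\succeq\bQ_0^T\bW+\bW^T\bQ_0-\bW^T\bW$.
\end{proof}

\subsection{A lemma used in the proofs of Theorems \ref{thm:lower} and \ref{thm:lowdeg}}

\begin{lemma}\label{lem:mix}
For a unit vector $u\in\RR^{p-1}$ and a vector $g$ with $\|g\|<1$, let $\PP_{u,g}$ be the centered Gaussian law with covariance
\[
I+A,\qquad A=\begin{pmatrix}0&ug^T\\gu^T&0\end{pmatrix}.
\]
Let $\cL_{u,g}$ be the likelihood ratio of $n$ draws with respect to the standard Gaussian law $\PP_0$. Then
\[
\EE_0[\cL_{u,g}\cL_{u',g'}]=\bigl(1-\langle u,u'\rangle\langle g,g'\rangle\bigr)^{-n}.
\]
Now let $u$ and $u'$ be independent, each equal to $(s-1)^{-1/2}$ on a uniformly random set of $s-1$ coordinates and zero elsewhere. Let $N=(s-1)\langle u,u'\rangle$ be the size of the overlap. If $p\ge s^3$ and $p\to\infty$, then $\EE\,p^{N/4}\to1$.
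\end{lemma}

\begin{proof}
For one draw, Gaussian integration gives $\det(I-AA')^{-1/2}$. The integral is finite because $\|A\|,\|A'\|<1$. The matrix $AA'$ is block diagonal, with blocks $\langle g,g'\rangle uu'^T$ and $\langle u,u'\rangle gg'^T$. So the determinant equals $(1-\langle u,u'\rangle\langle g,g'\rangle)^2$.

The overlap $N$ is hypergeometric. Its moment generating function is at most that of the corresponding binomial \citep[Theorem 4]{Hoef}. Hence
\[
1\le\EE\,p^{N/4}\le\exp\bigl(s^2p^{1/4}/(p-1)\bigr)\le\exp(2p^{-1/12}).\qedhere
\]
\end{proof}

\section{Auxiliary lemmas}

Parts (i) and (ii) below are from \citet[Corollary 5.35 and Remark 5.40]{Ver}. Part (iii) is from \citet[Lemma 1]{LM}.

\begin{lemma}\label{lem:aux}
Let $t>0$.
\begin{enumerate}
\item[(i)] A $d_1\times d_2$ standard Gaussian matrix has norm at most $\sqrt{d_1}+\sqrt{d_2}+\sqrt{2t}$ with probability at least $1-2e^{-t}$.
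\item[(ii)] Let $W\in\RR^{n\times d}$ have i.i.d.\ centered sub-Gaussian rows with covariance $\Gamma_W$. With probability at least $1-2e^{-t}$,
\[
\|W^TW/n-\Gamma_W\|\le C\bigl(\sqrt{(d+t)/n}+(d+t)/n\bigr),
\]
where $C$ depends only on the sub-Gaussian constant.
\item[(iii)] If $x$ is standard Gaussian and $M\succeq0$, then $|x^TMx-\tr M|\le2\|M\|_F\sqrt t+2\|M\|t$ with probability at least $1-2e^{-t}$.
\end{enumerate}
\end{lemma}

\end{document}
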